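# Exact Attack Resilience of Differential Privacy for Any Number of Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased Reconstruction Robustness (U-ReRo) measures how much an attack gains from its target's participation in training. Guerra-Balboa, Sauer, and Strufe bounded it under ε-Differential Privacy (DP) for an adversary who knows every record but one.

However, an adversary may attack several records at once. The sharp bounds known for this case require a success criterion that decomposes into individual hits, and other criteria were left as an open problem.

This paper determines the exact worst-case U-ReRo of ε-DP for $k$ independent targets, with arbitrary error function and auxiliary knowledge. The bound is an explicit maximum of $k$ differences of binomial tails. It is attained for every $k$, every privacy budget, and every baseline error. We also obtain the exact worst-case success probability and show that both bounds are stable under approximate DP.

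## CCS Concepts

• **Security and privacy** → **Data anonymization and sanitization**; • **Mathematics of computing** → *Probability and statistics*.

## Keywords

Differential Privacy, Data Reconstruction, Adversarial Bound, Multiple Targets

## 1 Introduction

Deploying DP requires choosing a privacy budget ε. A natural way to choose it is to fix a tolerable level of attack performance and invert an adversarial bound. Any slack in that bound is then paid for with unnecessary noise.

Guerra-Balboa, Sauer, and Strufe [7] proposed U-ReRo for this purpose. It subtracts from the success probability of an attack the success it would have had without the target's participation. Their main theorem bounds this advantage by

$$\min\Big\{\kappa_\eta(e^\varepsilon-1),\ \frac{e^\varepsilon-1}{e^\varepsilon+1}\Big\},$$

where $\kappa_\eta$ is the best success probability without access to the model.

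The theorem concerns a single unknown record, but many attacks involve several. An adversary may estimate the total income of a group, rank its members, or approximate the training set in Wasserstein distance. Group privacy covers $k$ targets at budget $k\varepsilon$, which soon makes the bound uninformative. Swanberg et al. [18] give sharp bounds for independent targets when success is a count of individual hits. None of the three goals above has this form, and they name non-decomposable criteria as an open challenge.

In this work, we resolve this problem exactly for pure DP. Our contributions are the following:

- We determine the largest success probability of any attack on $k$ independent targets (Theorem 5.1). Among all success criteria with a given baseline, the worst has the form "at least $r$ of the $k$ targets are reconstructed".
- We determine the optimal U-ReRo bound for every $k$, ε, and $\kappa_\eta$ (Theorem 6.1). It strictly improves the theorem of [7] already for $k=1$. For several targets, it goes below what group privacy, max-information, or record-by-record composition can give.
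- We extend both bounds to $(\varepsilon,\delta)$-DP with an additive term, which we do not claim to be optimal (Theorem 7.1).

The main text states the results and explains the ideas behind them. Complete proofs are in Appendix A.

## 2 Related Work

Balle et al. [1] introduced reconstruction robustness (ReRo). Hayes et al. [9] and Kulynych et al. [13] sharpened its analysis through hypothesis testing. Guerra-Balboa et al. [6] extended U-ReRo to target-specific auxiliary knowledge, under the name reconstruction advantage, and we adopt that extension. All of these reconstruction bounds concern one target.

For several targets, Steinke et al. [17] bound the number of correct membership guesses. Swanberg et al. [18] generalize this to arbitrary product priors and decomposable scores. Theirs is the closest work to ours.

Arbitrary events can be handled through max-information. Bounds under product priors are due to Dwork et al. [4], Rogers et al. [16], and recently Lampert et al. [14]. They rest on concentration inequalities and are not exact.

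Dong et al. [3] study the composition of bounded-range mechanisms. For non-adaptive composition, they compute the optimal privacy profile over products of Bernoulli pairs, and they show that adaptivity can strictly increase it. Our proof reduces arbitrary posteriors to those same products. In particular, the value of our bound at $\kappa_\eta=1$ is their formula [3, Theorem 3] at $\varepsilon_g=0$. What is new is the reduction and the exact dependence on the baseline.

Several of our tools have earlier origins:

- Sorting along axes is standard in isoperimetry and property testing [5, 8]. Harper [8] found Hamming balls to be extremal in a related isoperimetric problem.
- Owhadi et al. [15] reduce product measures to two-point marginals in their study of McDiarmid's inequality.
- The simulation by randomized response follows Kairouz et al. [12], and the equalization of Bernoulli parameters follows Hoeffding [10].
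- For approximate DP, we combine Huber's clipping [11] with an argument of Crandall and Tartar [2].

## 3 Background

This section fixes the privacy notion and the attack model. Table 1 collects the notation.

| Notation | Meaning |
|---|---|
| $\mathcal M:\mathcal Z^n\to\Theta$ | Randomized mechanism |
| $k$ | Number of targets, $1\le k\le n$ |
| $\pi=\pi_1\otimes\dots\otimes\pi_k$ | Prior of the targets |
| $D_z$ | Known records $D_-$ completed with $z\in\mathcal Z^k$ |
| $\alpha$ | $e^\varepsilon$, with $\varepsilon>0$ |
| $m(p)$ | $1+(\alpha-1)p$ |
| $q(p)$ | $\alpha p/m(p)$, which has $\alpha$ times the odds of $p$ |
| $T_r(p)$ | $\Pr[\mathrm{Bin}(k,p)\ge r]$ |

**Table 1: Notation.**

For $1\le r\le k$, the function $T_r$ is an increasing bijection of $[0,1]$. Also, $T_0=1$ and $T_{k+1}=0$.

### 3.1 Differential Privacy

As in [7], neighboring datasets differ by the replacement of one record.

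*Definition 3.1 (DP).* A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M(D)\in S]\le e^\varepsilon\Pr[\mathcal M(D')\in S]+\delta$$
for all measurable $S$ and all $D,D'\in\mathcal Z^n$ that differ in one position. For $\delta=0$, we write ε-DP.

All spaces are arbitrary measurable spaces, and all maps are measurable.

### 3.2 Attacks on Several Targets

The adversary knows $D_-\in\mathcal Z^{n-k}$. The other records are drawn as $Z\sim\pi$. Given the output θ and auxiliary knowledge $a(Z)$, an attack $A$ returns a guess in a space $\mathcal W$. We count the attack's random coins as part of θ. An error function $l:\mathcal Z^k\times\mathcal W\to\mathbb R_{\ge0}$ and a threshold η define the success set
$$E_\theta=\{z\in\mathcal Z^k:\ l(z,A(\theta,a(z)))\le\eta\}.$$

*Definition 3.2 (ReRo and U-ReRo for $k$ Targets).* Let $Z,Z_0\sim\pi$ be independent, and put
$$\mathrm{Succ}=\Pr_{\theta\sim\mathcal M(D_Z)}[Z\in E_\theta],\qquad \mathrm{Base}=\Pr_{\theta\sim\mathcal M(D_{Z_0})}[Z\in E_\theta].$$
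The mechanism is $(\eta,\gamma)$-ReRo if $\mathrm{Succ}\le\gamma$ for all $D_-$ and $A$. It is $(\eta,\gamma)$-U-ReRo if $\mathrm{Succ}-\mathrm{Base}\le\gamma$ for all $D_-$ and $A$.

The *baseline error* is
$$\kappa_\eta=\sup_h\Pr[l(Z,h(a(Z)))\le\eta],$$
where $h$ ranges over attacks that do not see θ. For fixed θ, the map $A(\theta,\cdot)$ is such an attack. Writing $P$ for the marginal law of θ, we therefore have
$$\pi(E_\theta)\le\kappa_\eta,\qquad \mathrm{Base}=\mathbb E_{\theta\sim P}\,\pi(E_\theta).\tag{1}$$

For $k=1$, constant $a$, and $\mathcal W=\mathcal Z$, these are the definitions of [1, 7]. For $k=n$, the adversary knows none of the records in advance.

## 4 Survey of Existing Bounds

We now state the bounds against which we compare. Our proofs do not use them.

### 4.1 One Target

**Theorem 4.1 ([7, Theorem 7.2]).** *For $k=1$, ε-DP implies $(\eta,\gamma)$-U-ReRo with $\gamma=\min\{\kappa_\eta(e^\varepsilon-1),\tanh(\varepsilon/2)\}$.*

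Treating $k$ targets as one record extends this bound, with $k\varepsilon$ in place of ε.

### 4.2 Several Targets

**Theorem 4.2 ([18, Theorem 3.2]).** *Let $\mathcal M$ be ε-DP, and score a guess $w$ by $\sum_i\ell_i(Z_i,w)$ with $\ell_i\in\{0,1\}$. Given θ, the score of $w=A(\theta)$ is stochastically dominated by a sum of independent Bernoulli variables with means $q(\Pr_{\pi_i}[\ell_i(Z_i,w)=1])$.*

This result needs each target to enter through a single bit. For general criteria, the max-information bound of [14, Theorem 9] at $\delta=0$ gives, for $0<\beta<1$,
$$\mathrm{Succ}\le\kappa_\eta\exp\Big(\frac{k\varepsilon^2}{8}+\varepsilon\sqrt{\frac k2\ln\frac1\beta}\Big)+\beta.\tag{2}$$

A finer approach reveals the targets one at a time. At each step, the ratio of conditional posterior to prior varies by a factor of at most α, so the adaptive composition bounds of [3] apply. Even this approach cannot be exact.

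*Example 4.3.* Let $\alpha=8$ and consider two bits. The first equals 1 with probability $1/4$ under one law and $8/11$ under another. For the second bit, these probabilities are $(1/2,\,8/9)$ after a 1 and $(1/7,\,4/7)$ after a 0. Each step multiplies the odds by 8. The event that the second bit is 1 has probabilities $13/56<1/4$ and $556/693$, which differ by more than $0.57$.

Hence, for $k=2$ and $\kappa_\eta=1/4$, an argument that uses only the stepwise ratio condition cannot give a bound below $0.57$. Table 2 shows that the true value is smaller.

| Method | Bound |
|---|---|
| Max-information, Equation (2) | No bound on Succ below 1 |
| Theorem 4.1 with group privacy | $\gamma=63/65\approx0.969$ |
| Theorem 4.2 for one target, with group privacy | $\gamma=7/9\approx0.778$ |
| Optimal adaptive composition [3] | $\gamma>0.57$ |
| **Theorem 6.1 (attained)** | $\gamma=27/49\approx0.551$ |

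**Table 2: Bounds for arbitrary error functions at $k=2$, $e^\varepsilon=8$, and $\kappa_\eta=1/4$.**

## 5 Optimal Bound for ReRo

We first bound the success probability. For $b\in[0,1]$, define
$$s_k(b)=\max_{1\le r\le k}\ T_r\big(q(T_r^{-1}(b))\big).\tag{3}$$
This function is continuous and increasing, and $s_k(b)\ge b$.

**Theorem 5.1 (Optimal ReRo under ε-DP).** *Let $\mathcal M$ be ε-DP. For every product prior, error function, auxiliary knowledge, and attack,*
$$\mathrm{Succ}\le\mathbb E_{\theta\sim P}\,s_k(\pi(E_\theta))\le s_k(\kappa_\eta).$$
*For all $k\le n$, $\varepsilon>0$, and $\kappa\in(0,1]$, some instance has $\kappa_\eta=\kappa$ and $\mathrm{Succ}=s_k(\kappa)$.*

The difficulty is that the targets are dependent given θ, and $E_\theta$ is an arbitrary set. We know only that the likelihood of θ changes by a factor of at most α when one target changes. The proof transforms the instance in four steps. Each keeps the prior success probability and does not lower the posterior one.

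1. We sort the likelihood so that it increases along every axis.
2. We replace each prior marginal by one supported on two points.
3. On the resulting cube, monotonicity lets us simulate prior and posterior from independent bits with means $p_i$ and $q(p_i)$.
4. We show that equal $p_i$ and a threshold on the number of ones are optimal.

The second step fixes all the $p_i$ before any bit is revealed. This removes the adaptive choice that causes the loss in Example 4.3.

## 6 Optimal Bound for U-ReRo

Theorem 5.1 involves the prior mass of the guess actually made. By Equation (1), the correction term of U-ReRo is the average of that same mass. Subtracting it output by output gives our main result.

**Theorem 6.1 (Optimal U-ReRo under ε-DP).** *For $\kappa\in[0,1]$, let*
$$\Gamma_k(\kappa)=\max_{1\le r\le k}\big[T_r(q(p_r))-T_r(p_r)\big],\qquad p_r=\min\Big\{T_r^{-1}(\kappa),\ \frac{e^{r\varepsilon/(k+1)}-1}{e^\varepsilon-1}\Big\}.$$
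*Every ε-DP mechanism is $(\eta,\Gamma_k(\kappa_\eta))$-U-ReRo for $k$ targets, for every product prior, error function, and auxiliary knowledge. For all $k\le n$, $\varepsilon>0$, and $\kappa\in(0,1]$, some instance has $\kappa_\eta=\kappa$ and $\mathrm{Succ}-\mathrm{Base}=\Gamma_k(\kappa)$.*

Thus no smaller function of $(k,\varepsilon,\kappa_\eta)$ is a valid bound. The extremal instances have identically distributed targets, no auxiliary knowledge, and a mechanism that perturbs each record independently.

**Corollary 6.2.** *For one target,*
$$\Gamma_1(\kappa)=\begin{cases}\dfrac{\kappa(1-\kappa)(e^\varepsilon-1)}{1+\kappa(e^\varepsilon-1)}&\text{if }\kappa\le\dfrac1{1+e^{\varepsilon/2}},\\[2ex]\tanh(\varepsilon/4)&\text{otherwise.}\end{cases}$$
*This is strictly below the bound of Theorem 4.1 for every $\kappa>0$. For all $k$, we have $\Gamma_k(\kappa)\le\varepsilon\sqrt k/4$.*

The case $k=1$ can also be derived from Theorem 4.2, and the order $\varepsilon\sqrt k$ also follows from concentration. The new content of Theorem 6.1 is the exact value for every $k\ge2$.

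## 7 Extension to Approximate DP

For $\delta>0$, the likelihood may violate the ratio condition. We repair it by clipping along one axis at a time. The clipping preserves the mean and does not increase the violations along the other axes.

**Theorem 7.1 (ReRo and U-ReRo under $(\varepsilon,\delta)$-DP).** *Let $\mathcal M$ be $(\varepsilon,\delta)$-DP, and put $\tau=\delta+\sqrt{(e^\varepsilon-1)\delta}$. For $k$ independent targets, $\mathcal M$ is $(\eta,\,s_k(\kappa_\eta)+k\tau)$-ReRo and $(\eta,\,\Gamma_k(\kappa_\eta)+k\tau)$-U-ReRo.*

Every ε-DP mechanism is also $(\varepsilon,\delta)$-DP, so both bounds are within $k\tau$ of the optimum.

## 8 Discussion and Future Work

To calibrate a mechanism, a practitioner fixes the number of targets, an upper bound κ on the baseline error, and a tolerable advantage γ. Any ε with $\Gamma_k(\kappa)\le\gamma$ is then sufficient. When the baseline is unknown, $\kappa=1$ is always valid.

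For one target and $\gamma=0.2$, this allows $\varepsilon\approx0.81$, twice the budget allowed by Theorem 4.1. For 100 targets and $\varepsilon=0.1$, the advantage is at most $1/4$, while Theorem 4.1 with group privacy gives more than $0.9999$.

Independence of the targets cannot be dropped. Suppose that all $k$ targets equal one uniform bit and that their sum is released with Laplace noise of scale $1/\varepsilon$. Thresholding at $k/2$ has advantage $(1-e^{-k\varepsilon/2})/2$. For $\varepsilon=k^{-3/4}$, this tends to $1/2$, while $\Gamma_k(1)$ tends to 0.

Our optimality statement concerns bounds in terms of $(k,\varepsilon,\kappa_\eta)$. A particular prior or mechanism can admit a smaller bound, as studied for one target in [6].

We have not determined the optimum for $\delta>0$. The bounds of [14, 18] depend linearly on δ and can be better than Theorem 7.1 when δ is not small. We leave open whether $k\tau$ can be replaced by $k\delta$.

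## 9 Conclusion

We determined the worst-case success probability and advantage of attacks on any number of independent records under pure DP. The bounds hold for every success criterion, and threshold criteria against independently perturbed records attain them. They sharpen the U-ReRo theorem of [7], remove its restriction to one target, and settle the non-decomposable case left open in [18] for pure DP.

## A Appendix of Proofs

We begin with five auxiliary lemmas and then prove the results in the order stated.

For $\mathbf p\in[0,1]^k$, let $\mu_{\mathbf p}$ be the law of independent bits with means $p_i$, and let $\mathbb E_{\mathbf p}$ be its expectation. We apply $q$ to vectors coordinatewise and write $|x|$ for the number of ones in $x$. Then
$$\mu_{q(\mathbf p)}(x)=\mu_{\mathbf p}(x)\,\frac{\alpha^{|x|}}{\prod_i m(p_i)}.\tag{4}$$
Since $q=\alpha p/m$, $1-q=(1-p)/m$, and $q'=\alpha/m^2$, we have for $1\le r\le k$
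$$T_r'(p)=k\binom{k-1}{r-1}p^{r-1}(1-p)^{k-r},\qquad \frac{d}{dp}T_r(q(p))=\frac{\alpha^r}{m(p)^{k+1}}\,T_r'(p).\tag{5}$$

**Lemma A.1.** *For all $\mathbf p\in[0,1]^k$ and $\psi:\{0,1\}^k\to[0,1]$, we have $\mathbb E_{q(\mathbf p)}\psi\le s_k(\mathbb E_{\mathbf p}\psi)$.*

*Proof.* Put $b=\mathbb E_{\mathbf p}\psi$. By (4), the two laws have the same support, so we may assume $0<b<1$. Also by (4), replacing ψ by its conditional expectation given $|x|$ under $\mu_{\mathbf p}$ changes neither expectation. Hence we may assume that ψ is a symmetric function.

*Equal parameters.* Keep ψ fixed, and let $s^*$ be the maximum of $\mathbb E_{q(\mathbf p)}\psi$ over the compact set $K=\{\mathbf p:\mathbb E_{\mathbf p}\psi=b\}$. By (4), the function
$$G(\mathbf p)=\mathbb E_{\mathbf p}\big[\alpha^{|X|}(\psi(X)-s^*)\big]$$
is nonpositive on $K$ and vanishes there exactly at the maximizers. Choose a maximizer with the fewest coordinates in $(0,1)$.

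Suppose that two of these coordinates differ, say $0<p_1<p_2<1$, and fix the others. Both $\mathbb E_{\mathbf p}\psi$ and $G$ are symmetric and separately affine in $p_1,p_2$. They are therefore affine in $(u,v)=(p_1+p_2,\ p_1p_2)$. This pair ranges over
$$R=\{(u,v):\ 0\le u\le2,\ \max(0,u-1)\le v\le u^2/4\},$$
and our point lies in the interior of $R$.

Take a line through the point on which $\mathbb E_{\mathbf p}\psi=b$. On this line, $G$ is affine and has a local maximum of 0, so it vanishes identically. Follow the line in each direction to the first boundary point of $R$. Both points give maximizers.

They cannot both satisfy $v=u^2/4$, because $v-u^2/4$ is concave along the line and negative at our point. So one of them has $p_1p_2=0$ or $(1-p_1)(1-p_2)=0$. This contradicts the choice of the maximizer.

Thus all coordinates in $(0,1)$ share a value $t$. If there are none, take any $t$. Let $\psi'$ be obtained from ψ by fixing the remaining inputs to their deterministic values. With $\mathbf t=(t,\dots,t)$, we have $\mathbb E_{\mathbf t}\psi'=b$ and $\mathbb E_{q(\mathbf t)}\psi'=s^*$.

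*Thresholds.* Put $t_0=0$, $t_{k+1}=1$, and $t_r=T_r^{-1}(b)$ for $1\le r\le k$. These numbers increase with $r$. Choose $r\in\{0,\dots,k\}$ with $t\in[t_r,t_{r+1}]$.

The likelihood ratio at $x$ is $\lambda_{|x|}(t)$, where $\lambda_j(t)=\alpha^j/m(t)^k$. Hence
$$s^*-\lambda_rb=\mathbb E_{\mathbf t}[(\lambda_{|X|}-\lambda_r)\psi']\le\mathbb E_{\mathbf t}(\lambda_{|X|}-\lambda_r)_+.$$
This says that $s^*\le B(t)$, where
$$B(t)=T_{r+1}(q(t))+\lambda_r(t)\big(b-T_{r+1}(t)\big)=T_r(q(t))+\lambda_r(t)\big(b-T_r(t)\big).\tag{6}$$
The two expressions agree because the likelihood ratio on $\{|x|=r\}$ is $\lambda_r$.

We differentiate the first expression, using (5) and the identities
$$\lambda_r'=-\frac{k(\alpha-1)\lambda_r}{m},\qquad \frac\alpha m-1=\frac{(\alpha-1)(1-t)}{m},\qquad (1-t)T_{r+1}'=(k-r)(T_r-T_{r+1}).$$
This gives
$$B'=\frac{(\alpha-1)\lambda_r}{m}\Big[(1-t)T_{r+1}'-k(b-T_{r+1})\Big]=\frac{(\alpha-1)\lambda_r}{m}\Big[(k-r)T_r+rT_{r+1}-kb\Big].$$
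The last bracket is nondecreasing in $t$. So $B'$ can change sign only from negative to positive, and $B$ attains its maximum over $[t_r,t_{r+1}]$ at an endpoint.

At an endpoint $t_j$ with $1\le j\le k$, Equation (6) gives $B(t_j)=T_j(q(t_j))\le s_k(b)$. At $t_0$ (where $r=0$) and at $t_{k+1}$ (where $r=k$), it gives $B=b\le s_k(b)$. □

Let $[N]=\{1,\dots,N\}$ with $N\ge2$. We call $g:[N]^k\to[0,\infty)$ *regular* if $g(x)\le\alpha g(y)$ whenever $x$ and $y$ differ in one coordinate. Expectations on $[N]^k$ are uniform unless stated otherwise.

**Lemma A.2.** *If $g$ is regular and $\varphi:[N]^k\to[0,1]$, then $\mathbb E[g\varphi]\le s_k(\mathbb E\varphi)\,\mathbb Eg$.*

*Proof.* A regular function with a zero vanishes everywhere, so assume $g>0$. Put $b=\mathbb E\varphi$ and $\sigma=\mathbb E[g\varphi]/\mathbb Eg$.

*Sorting.* For $i=1,\dots,k$ in turn, rearrange each line parallel to axis $i$ in increasing order of $g$, moving the values of φ along. This preserves $b$ and σ.

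If two vectors satisfy $h\le ch'$ entrywise, they still do after both are sorted. With $c=\alpha$, this shows that regularity between adjacent lines is preserved. Regularity within a line does not depend on the order. With $c=1$, it shows that monotonicity along earlier axes is preserved. We may therefore assume that $g$ is regular and nondecreasing in each coordinate.

*Two-point marginals.* Now keep $g$ and φ fixed and vary the product measure. With all marginals but the $i$-th fixed, the probability vectors on $[N]$ that give $\mathbb E\varphi=b$ form a nonempty polytope. It is cut from the nonnegative orthant by two linear equations, so its vertices have at most two nonzero entries. The quantity $\mathbb E[g(\varphi-\sigma)]$ is linear in this marginal, so we can move to a vertex without decreasing it.

After doing this for every $i$, we have a product measure with at most two points on each axis, for which $\mathbb E\varphi=b$ and $\mathbb E[g\varphi]\ge\sigma\,\mathbb Eg$. Add a point of weight zero to any axis with only one. Label the lower point 0 and the upper point 1. The measure is now some $\mu_{\mathbf p}$, and changing a coordinate from 0 to 1 multiplies $g$ by a factor in $[1,\alpha]$.

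*Simulation.* Let ν be the probability measure proportional to $g\mu_{\mathbf p}$, so that $\mathbb E_\nu\varphi\ge\sigma$. For a prefix $x_{<i}$ and $c\in\{0,1\}$, put $H_c=\mathbb E_{\mathbf p}\,g(x_{<i},c,X_{>i})$. Then $H_1/H_0\in[1,\alpha]$, and
$$\nu(X_i=1\mid x_{<i})=\frac{p_iH_1}{p_iH_1+(1-p_i)H_0}\in[p_i,\,q(p_i)].$$
Write this fraction as $(1-\omega)p_i+\omega\,q(p_i)$ with $\omega=\omega(x_{<i})\in[0,1]$.

Given $Y\in\{0,1\}^k$, generate $X$ one coordinate at a time. With probability $\omega(X_{<i})$, set $X_i=Y_i$. Otherwise, let $X_i$ be a fresh bit with mean $p_i$. If $Y\sim\mu_{\mathbf p}$, then $X\sim\mu_{\mathbf p}$. If $Y\sim\mu_{q(\mathbf p)}$, then $X\sim\nu$.

Let $\psi(y)$ be the expectation of $\varphi(X)$ on input $y$. Then $\mathbb E_{\mathbf p}\psi=b$ and $\mathbb E_{q(\mathbf p)}\psi\ge\sigma$. Lemma A.1 gives $\sigma\le s_k(b)$. □

Fix $D_-$, and let $J$ be the joint law of $Z\sim\pi$ and $\theta\sim\mathcal M(D_Z)$. For measurable $E\subseteq\mathcal Z^k\times\Theta$ with sections $E_\theta$, put
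$$\Psi(E)=J(E)-\mathbb E_{\theta\sim P}\,s_k(\pi(E_\theta)).$$

**Lemma A.3.** *Fix $k,\varepsilon,\delta$, and $c$. Suppose that $\Psi(E)\le c$ for all $E$ and all $(\varepsilon,\delta)$-DP mechanisms whenever Θ is finite and π is uniform on some $[N]^k$. Then the same holds for all spaces and all product priors.*

*Proof.* Finite unions of measurable boxes form an algebra that generates the product σ-algebra. Hence there are such unions $E^j$ with $(J+\pi\otimes P)(E\triangle E^j)\to0$. Then $J(E^j)\to J(E)$, and $\pi(E^j_\theta)\to\pi(E_\theta)$ in $L^1(P)$. Since $s_k$ is bounded and uniformly continuous, $\Psi(E^j)\to\Psi(E)$.

We may thus assume that $E$ is a union of products of cells from finite partitions of the $k$ record spaces and of Θ. Discard record cells of prior probability zero. Define a mechanism on tuples of cells as follows: draw each record independently from its prior conditioned on its cell, run $\mathcal M$, and report the cell of the output. This does not change $\Psi(E)$. The new mechanism is $(\varepsilon,\delta)$-DP, because the draws for neighboring tuples can be coupled to differ in one record.

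With this finite mechanism fixed, $\Psi(E)$ is continuous in the cell probabilities. We may therefore assume that they are all multiples of $1/N$. Splitting each cell of probability $j/N$ into $j$ copies yields the uniform prior on $[N]^k$. □

**Lemma A.4.** *For $1\le r\le k$ and $p\in(0,1]$, there is an ε-DP instance with $\kappa_\eta=\mathrm{Base}=T_r(p)$ and $\mathrm{Succ}=T_r(q(p))$. Its baseline error can be raised to any $\kappa\in[T_r(p),1]$ without changing Succ or Base.*

*Proof.* Let $\mathcal Z$ be the circle of length 1, with uniform priors and constant $a$. Put $\mathcal W=\mathcal Z^k$ and $\eta=p/2$. Let $l(z,w)$ be the $r$-th smallest of the distances between $z_i$ and $w_i$. A guess succeeds exactly when at least $r$ coordinates are within distance η. Every fixed guess therefore succeeds with probability $T_r(p)$.

For each record independently, the mechanism releases a point with density $\alpha/m(p)$ within distance η of the record and $1/m(p)$ elsewhere. This mechanism is ε-DP. The attack returns the points released for the targets. Each is within distance η with probability $q(p)$, independently, so $\mathrm{Succ}=T_r(q(p))$.

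Finally, for a single guess $w_0$, redefine $l(\cdot,w_0)$ to be 0 on a set of measure κ and 1 elsewhere. This makes $\kappa_\eta=\kappa$, and the attack returns $w_0$ with probability zero. □

For $g:[N]^k\to[0,\infty)$, put $V_i(g)=\mathbb E\,(g(X)-\alpha g(X^{(i)}))_+$, where $X^{(i)}$ is $X$ with coordinate $i$ resampled. The function $g$ is regular exactly when all $V_i(g)$ vanish.

**Lemma A.5.** *For every $g\ge0$, there is a regular $\tilde g$ with $\mathbb E\tilde g=\mathbb Eg$ and*
$$\mathbb E(g-\tilde g)_+\le\sum_{i=1}^k\Big(V_i(g)+\sqrt{(\alpha-1)\,V_i(g)\,\mathbb Eg}\Big).$$

*Proof. Clipping one line.* For $h:[N]\to[0,\infty)$, the function
$$c\mapsto\mathbb E(c-h)_+-\mathbb E(h-\alpha c)_+$$
is continuous and nondecreasing. It is nonpositive at 0 and nonnegative at $\mathbb Eh$. Let $c\in[0,\mathbb Eh]$ be its smallest nonnegative zero, and put $Ch=\min\{\max\{h,c\},\alpha c\}$.

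The map $C$ preserves the mean and is positively homogeneous. It also preserves order, because increasing $h$ cannot decrease $c$. Consequently, for any $h,h'$,
$$\mathbb E(Ch-Ch')_+\le\mathbb E\big[C\max(h,h')-Ch'\big]=\mathbb E(h-h')_+.\tag{7}$$

*The cost of clipping.* Put
$$\Delta=\mathbb E(h-Ch)_+=\mathbb E(h-\alpha c)_+=\mathbb E(c-h)_+,\qquad \rho=\Pr[h>\alpha c].$$
Let $V=\mathbb E(h(X)-\alpha h(X'))_+$ for independent uniform $X,X'$. For $u>\alpha c\ge v$, checking the four sign cases gives
$$(u-\alpha v)_+\ge(u-\alpha^2c)_++\alpha(c-v)_+.$$
Integrating over such pairs yields
$$V\ge(1-\rho)\,\mathbb E(h-\alpha^2c)_++\rho\alpha\Delta.$$
In particular, $V\ge\rho\alpha\Delta$. Since $\mathbb E(h-\alpha^2c)_+\ge\Delta-\rho\alpha(\alpha-1)c$, we also get $V\ge\Delta-\rho\alpha(\alpha-1)c$. Together, these give $\Delta(\Delta-V)\le(\alpha-1)cV$, and hence
$$\Delta\le V+\sqrt{(\alpha-1)\,V\,\mathbb Eh}.\tag{8}$$

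*All axes.* Let $g_0=g$, and obtain $g_i$ from $g_{i-1}$ by applying $C$ to every line parallel to axis $i$. Then $V_i(g_i)=0$ and $\mathbb Eg_i=\mathbb Eg$.

For two parallel lines $h,h'$, homogeneity and (7) give $\mathbb E(Ch-\alpha Ch')_+\le\mathbb E(h-\alpha h')_+$. Thus $V_j(g_i)\le V_j(g_{i-1})$ for $j\ne i$. It follows that $\tilde g=g_k$ is regular and that $V_i(g_{i-1})\le V_i(g)$.

Averaging (8) over the lines and applying Cauchy–Schwarz bounds $\mathbb E(g_{i-1}-g_i)_+$ by the $i$-th term of the claim. Summing over $i$ completes the proof. □

**Theorem 5.1 (restated).** *Under ε-DP, $\mathrm{Succ}\le\mathbb E_{\theta\sim P}\,s_k(\pi(E_\theta))\le s_k(\kappa_\eta)$, and the bound is attained.*

*Proof.* The first inequality says that $\Psi(E)\le0$ for $E=\{(z,\theta):z\in E_\theta\}$. By Lemma A.3, it suffices to treat the finite uniform case. There, $g_\theta(z)=\Pr[\mathcal M(D_z)=\theta]$ is regular and has mean $P(\theta)$. Lemma A.2 gives
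$$J(E)=\sum_\theta\mathbb E[g_\theta\mathbf 1_{E_\theta}]\le\sum_\theta P(\theta)\,s_k(\pi(E_\theta)).$$
The second inequality follows from (1) and the monotonicity of $s_k$. For equality, apply Lemma A.4 with a maximizing $r$ in (3) and $p=T_r^{-1}(\kappa)$. □

**Theorem 6.1 (restated).** *Under ε-DP, $\mathrm{Succ}-\mathrm{Base}\le\Gamma_k(\kappa_\eta)$, and the bound is attained.*

*Proof.* By Theorem 5.1 and (1),
$$\mathrm{Succ}-\mathrm{Base}\le\max_{0\le b\le\kappa_\eta}\big(s_k(b)-b\big)=\max_{1\le r\le k}\ \max_{0\le p\le T_r^{-1}(\kappa_\eta)}\big[T_r(q(p))-T_r(p)\big].$$
By (5), the bracket has derivative $T_r'(p)\big(\alpha^r/m(p)^{k+1}-1\big)$. It therefore increases until $m(p)=\alpha^{r/(k+1)}$ and decreases afterwards. The inner maximum is attained at the point $p_r$ in the statement, so the right side equals $\Gamma_k(\kappa_\eta)$.

For equality, apply Lemma A.4 with a maximizing $r$ and $p=p_r$, and raise the baseline error to κ. □

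**Corollary 6.2 (restated).** *The function $\Gamma_1$ has the stated form and strictly improves Theorem 4.1, and $\Gamma_k\le\varepsilon\sqrt k/4$.*

*Proof.* For $k=1$, we have $T_1(p)=p$ and $p_1=\min\{\kappa,\,1/(1+\sqrt\alpha)\}$. Moreover,
$$q(p)-p=\frac{(\alpha-1)p(1-p)}{m(p)}.$$
This is less than $(\alpha-1)p$ for $p>0$. Its maximum is $(\sqrt\alpha-1)/(\sqrt\alpha+1)=\tanh(\varepsilon/4)$, which is less than $\tanh(\varepsilon/2)$.

For general $k$, let $\Lambda(u)=\ln(1-p+pe^u)$, so that $\Lambda''\le1/4$. The Kullback–Leibler divergence of $\mathrm{Ber}(q(p))$ from $\mathrm{Ber}(p)$ is
$$\varepsilon\Lambda'(\varepsilon)-\Lambda(\varepsilon)=\int_0^\varepsilon u\,\Lambda''(u)\,du\le\frac{\varepsilon^2}8.$$
Pinsker's inequality for the $k$-fold products gives $T_r(q(p))-T_r(p)\le\sqrt{k\varepsilon^2/16}$. □

**Theorem 7.1 (restated).** *Under $(\varepsilon,\delta)$-DP, $\mathrm{Succ}\le s_k(\kappa_\eta)+k\tau$ and $\mathrm{Succ}-\mathrm{Base}\le\Gamma_k(\kappa_\eta)+k\tau$.*

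*Proof.* We show that $\Psi(E)\le k\tau$. By Lemma A.3, it again suffices to treat the finite uniform case, with $g_\theta$ as above. For neighbors $z,z'$, DP gives $\sum_\theta(g_\theta(z)-\alpha g_\theta(z'))_+\le\delta$. Hence $\sum_\theta V_i(g_\theta)\le\delta$ for each $i$.

Apply Lemma A.5 to each $g_\theta$ and Lemma A.2 to each $\tilde g_\theta$. This gives
$$\Psi(E)\le\sum_\theta\mathbb E(g_\theta-\tilde g_\theta)_+\le\sum_{i=1}^k\sum_\theta\Big(V_i(g_\theta)+\sqrt{(\alpha-1)\,V_i(g_\theta)\,P(\theta)}\Big)\le k\tau,$$
where the last step is Cauchy–Schwarz. Both claims now follow from (1), as in the proofs of Theorems 5.1 and 6.1. □
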